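\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{Asymptotically Optimal Second-Order Extremum Seeking by Burst Probing for Slowly Drifting Multivariable Analytic Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest mean-square error with which feedback can hold a plant at a moving directional inflection point is determined in the limit of slow drift. The plant is sampled, settles exponentially, and is measured in Gaussian noise of variance $\sigma^2$. Its unknown steady-state map is analytic in a tube of radius $d$, has a strongly concave directional derivative on a known ball, and drifts diffusively at rate $\eps$. With probing counted as error, the minimax value over all causal controllers is $(3+o(1))[\sigma\chi\eps\ln(1/\eps)/(3d)]^{2/3}$, where $\chi$ is the largest admissible trace of the inverse curvature of that derivative. A Newton-based scheme that probes only in rare bursts has this order for any fixed probing range, and approaches the constant as the range grows. Such intermittency is necessary: if the error has bounded kurtosis, for instance because a sinusoidal dither dominates it, its worst-case mean square is at least of order $\eps^{1/2}$. For maps of class $\mathcal C^r$, the optimal order is obtained for extremum seeking of every order $k$ with $2\le k<r$.
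\end{abstract}

\section{Introduction}

Extremum seeking (ES) optimizes a plant in real time by perturbing its input and observing its output. From the stability proof in \cite{KW} to most of the designs surveyed in \cite{Sch}, the perturbation is a small dither that is always on. Newton-based designs \cite{NTMM,GKN} use it to make the convergence rate independent of the curvature of the map. Unbiased designs \cite{YDK} let it decay so as to reach a fixed extremum exactly.

In some applications the desired operating point is where the map is steepest. An example is the refrigeration system of \cite{Vin}, whose point of maximum slope moves with the operating conditions. Mills and Krstic \cite{MK} maximize higher derivatives of scalar maps. Ghaffari and Oliveira \cite{GO} introduce second-order Newton-based ES (SONES) for directional inflection points of multivariable maps. Their result is local and concerns a fixed static map without noise, and they leave dynamic maps for future work. Reference \cite{JMWN} characterizes the almost periodic dithers from which derivatives of any order can be demodulated.

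Noise has been studied in stochastic approximation. Burkholder \cite{Bur} locates the inflection point of a scalar regression function, Dupa\v{c} \cite{Dup} tracks moving roots and peaks, and Polyak and Tsybakov \cite{PT} find the optimal rates for smooth peaks. Minimax rates for optimizing a derivative from noisy function values were obtained recently, under strong convexity in \cite{ALT} and over smoothness classes in \cite{PTPK}. In these last two works the function is fixed. To the best of my knowledge, the accuracy with which a moving inflection point can be tracked, when probing itself counts as error, has not been determined even in order of magnitude.

This paper determines that accuracy, including its leading constant. Under the assumptions of Section~\ref{sec:der}, which cover sampled dynamic plants with analytic maps and any number of inputs, the minimax mean-square error as the drift rate $\eps$ tends to zero is
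\begin{equation}\label{eq:main}
J^*(\eps)=(3+o(1))\left(\frac{\sigma\chi\,\eps\ln(1/\eps)}{3d}\right)^{2/3}.
\end{equation}
The dimension and the curvature enter only through $\chi$, which bounds the trace of $-T_m^{-1}$. Here $T_m^{-1}$ is the matrix estimated by the Riccati filter of SONES. The settling rate of the plant does not enter the leading term.

The result supports one ingredient of SONES and rules out another. A Newton update with one scalar gain attains \eqref{eq:main}. A loop whose error is dominated by a sinusoidal dither cannot do better than $\eps^{1/2}$, whatever its frequencies and demodulation. The reason is that a probe of size $a$ costs $a^2$ per sample and carries information of order $a^2$ about a first derivative, but of order $a^4$ about a second derivative. At an inflection point it therefore pays to concentrate the probing power in rare, larger pulses.

The main difficulty is to find the best pulse pattern in several variables and to show that no adaptive strategy improves on it. The pattern given here uses the bisectors between the $\theta_m$-axis and the eigenvectors of $T_m$. The matching lower bound hides the drift in a band-limited multiple of a special conformal vector field. Several classical ideas are used: the Riesz interpolation formula \cite{Boas} with a Gaussian multiplier \cite{SS}, Elfving's allocation of measurements \cite{Elf}, and the van Trees inequality \cite{GL} in a filtering form \cite{BZ}. Occasional probing appears in adaptive control in \cite{LW}, and sharp constants for estimating fixed analytic functions appear in \cite{GLT}. The required versions of these tools are proved below.

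Section~\ref{sec:der} formulates the problem and constructs the derivative estimate. Section~\ref{sec:alg} gives the algorithm and its error. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:high} treats higher orders and finite smoothness. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} concludes. The Appendix proves the information inequality.

\section{High-Order Derivatives of Drifting Map}\label{sec:der}

Consider a sampled plant with input $\theta_t\in\R^p$ and measured output
\begin{equation}\label{eq:plant}
y_t=h_t(\theta_t)+g_t+\sigma\eta_t,\qquad t=0,1,2,\dots,
\end{equation}
where $h_t:\R^p\to\R$ is the unknown steady-state map, $g_t$ is the transient, $\sigma>0$, and the $\eta_t$ are independent standard normal variables. A \emph{controller} chooses $\theta_t$ as any measurable function of $y_0,\dots,y_{t-1}$ and an independent random seed.

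Fix an axis $m$, with unit vector $e_m$, and an integer $k\ge2$. For a map $h$ write
\begin{equation}
G=\frac{\partial^{k-1}h}{\partial\theta_m^{k-1}},\qquad H=\nabla G,\qquad T=\nabla^2G .
\end{equation}
ES of order $k$ seeks the maximizer $\theta^*$ of $G$. Unless stated otherwise $k=2$. Then $\theta^*$ is a directional inflection point, and $G,H,T$ are the quantities $G_m,H_m,T_m$ of \cite{GO}.

Let $\Theta$ be a closed ball centered at the origin. Denote the Euclidean norm by $|\cdot|$ and put $\|X\|_q=(\E|X|^q)^{1/q}$. The first two assumptions are imposed on every $h_t$.

\begin{assumption}\label{as:target}
$T(\theta)\le-\mu I$ on $\Theta$, $H(\theta^*)=0$ for some $\theta^*\in\Theta$, and $\tr(-T(\theta^*)^{-1})\le\chi$.
\end{assumption}

\begin{assumption}\label{as:smooth}
The map $h$ extends holomorphically to $\{z\in\mathbb C^p:|\mathrm{Im}\,z|<d\}$, where $|h(z)|\le M(1+|z|)^3$.
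\end{assumption}

\begin{assumption}\label{as:drift}
The sequence $(h_t)$ may be random, and is independent of the noise and the seed. For all times $t,t'$,
\begin{gather}
\E|\theta_t^*-\theta_{t'}^*|^2\le\eps^2|t-t'|,\label{eq:vario}\\
\max\Big\{\|\theta_t^*-\theta_{t'}^*\|_4,\ \Big\|\sup_\theta\frac{|h_t(\theta)-h_{t'}(\theta)|}{(1+|\theta|)^3}\Big\|_4\Big\}\le M_1\eps|t-t'|^{1/2},\label{eq:four}
\end{gather}
where $M_1\ge2$.
\end{assumption}

\begin{assumption}\label{as:settle}
The transient $g_t$ is determined by the drift and by $\theta_0,\dots,\theta_t$. If $\theta_{t-j}=\dots=\theta_t$, then
\[
|g_t|\le\Gamma\big(\max_{t'\le t}|\theta_{t'}|\big)\,(e^{-\lambda j}+\zeta_t).
\]
Here $\Gamma$ is nondecreasing, and $\zeta_t\ge0$ depends only on the drift and satisfies $\|\zeta_t\|_4\le\eps$.
\end{assumption}

A plant that satisfies these assumptions is \emph{admissible}, and it is \emph{static} if $g_t=0$. The term $\zeta_t$ allows for the lag of a stable system behind its moving equilibrium. The whole shape of the map may drift, and the increments of the drift need not be independent. Performance is measured at the applied input:
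\begin{equation}
J_q=\limsup_{\bar t\to\infty}\frac1{\bar t}\sum_{t<\bar t}\E|\theta_t-\theta_t^*|^q,\qquad
J^*(\eps)=\inf_{\text{controllers}}\ \sup_{\text{admissible plants}}J_2 .
\end{equation}
The controller may know $\eps$ and the other positive constants above. These other constants are fixed while $\eps\to0$. Put $L=\ln(1/\eps)$. Generic constants $c,C>0$ and the symbols $O,o$ are uniform over plants and controllers, and $\tO$ hides powers of $L$. By Cauchy's estimates, the derivatives of $h$ of any fixed order are uniformly bounded on bounded sets. Fix $M_2$ such that $-T\le M_2I$ on $\Theta$ for all admissible maps.

The Newton step at a point $\theta$ has the form $WH(\theta)$ with $W>0$. To estimate it, fix a probing range $R>0$ and define
\begin{equation}\label{eq:tau}
\beta=\frac{L}{3R^2},\qquad \tau=\Big(1+\frac{d^2}{R^2}\Big)\frac{L}{3d},\qquad
a_j=\frac{(2j+1)\pi}{2\tau},\qquad A_j=\frac{2(-1)^je^{-\beta a_j^2}}{\tau a_j^3},
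\end{equation}
for $0\le j<\lfloor\tau R/\pi\rfloor$. Since $\sum_{j\ge0}(2j+1)^{-2}=\pi^2/8$,
\begin{equation}\label{eq:riesz}
\sum_j2|A_j|a_j\le2\tau .
\end{equation}

\begin{lemma}\label{lem:line}
Let $f$ be holomorphic in the strip $|\mathrm{Im}\,z|<d$, with $|f|\le1$ where $|\mathrm{Re}\,z|\le R$. For small $\eps$,
\[
\Big|f''(0)-\sum_jA_j\big(f(a_j)+f(-a_j)-2f(0)\big)\Big|\le C\eps^{1/3}.
\]
\end{lemma}

\begin{IEEEproof}
Let $R'=(\pi/\tau)\lfloor\tau R/\pi\rfloor$ and $d'<d$. Integrate
\[
\frac{(f(z)-f(0))\,e^{-\beta z^2}}{z^3\cos\tau z}
\]
around the rectangle with corners $\pm R'\pm id'$. The residue at $0$ is $f''(0)/2$. The other poles are $\pm a_j$, with residues $-A_j(f(\pm a_j)-f(0))/2$. It remains to bound the integral.

On the horizontal sides, $|\cos\tau z|\ge\sinh\tau d'$ and $|e^{-\beta z^2}|\le e^{\beta d^2}$. As $d'\uparrow d$, they contribute $O(e^{\beta d^2-\tau d})=O(e^{-\beta R^2})$. On the vertical sides $z=\pm R'+iy$ one has $|\cos\tau z|=\cosh\tau y$ and $\beta y^2\le\tau|y|$. They contribute $O(e^{-\beta R'^2})$, and $\beta R'^2=\beta R^2-O(1)$. Finally, $e^{-\beta R^2}=\eps^{1/3}$.
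\end{IEEEproof}

\begin{lemma}\label{lem:pattern}
Let $W=W^\top>0$ with $\tr W\le\chi$. There are $O(\tau)$ offsets $x_\nu\in\R^p$ and nonzero weights $q_\nu\in\R^p$, independent of the map, such that
\begin{equation}\label{eq:cost}
\frac{\pi}{2\tau}\le|x_\nu|\le R,\qquad \sum_\nu|q_\nu||x_\nu|\le2\tau\chi,
\end{equation}
and, for every $\theta\in\Theta$ and every map satisfying Assumption~\ref{as:smooth},
\begin{equation}\label{eq:pattern}
\sum_\nu q_\nu\big(h(\theta+x_\nu)-h(\theta)\big)=WH(\theta)+O(\eps^{1/3}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $W=\sum_iw_iu_iu_i^\top$ with orthonormal $u_i$, selected by a fixed measurable rule. Put $u_i^\pm=(u_i\pm e_m)/2$. Then
\[
u_i^\top H=(u_i^+)^\top\nabla^2h\,u_i^+-(u_i^-)^\top\nabla^2h\,u_i^-,\qquad |u_i^+|^2+|u_i^-|^2=1 .
\]
For each nonzero $u_i^\pm$ and each $j$, take the offset $a_ju_i^\pm/|u_i^\pm|$ and its negative. Give both the weight $\pm|u_i^\pm|^2w_iA_ju_i$. Lemma~\ref{lem:line}, applied to a constant multiple of $h(\theta+zu_i^\pm/|u_i^\pm|)$, gives \eqref{eq:pattern}. By \eqref{eq:riesz}, $\sum_\nu|q_\nu||x_\nu|\le2\tau\sum_iw_i$.
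\end{IEEEproof}

\section{Second-Order Newton-Based ES with Burst Probing}\label{sec:alg}

To \emph{read} a point with $j$ samples means to hold the input there for $\lceil L^2\rceil+j$ steps and to average the last $j$ outputs. The design parameters are
\begin{equation}\label{eq:par}
B=(\sigma\chi\eps\tau)^{2/3},\qquad \Pi=\lceil\eps^{-5/4}\rceil,\qquad N=\frac{B\Pi}{2\tau\chi},\qquad \gamma=\frac{\eps^2\Pi}{2B}.
\end{equation}
Up to powers of $L$, the numbers $B$, $N$, $\gamma$ are of order $\eps^{2/3}$, $\eps^{-7/12}$, $\eps^{1/12}$. Define the compact convex set
\[
\mathcal Q=\{Q=Q^\top:\ \mu I\le Q\le M_2I,\ \tr Q^{-1}\le\chi\}.
\]
The controller stores a probing center $c_n$ and an estimate $\hat\theta_n$, both initialized anywhere in $\Theta$. Cycle $n$ starts at time $n\Pi$ and has four steps.

\begin{enumerate}
\item \emph{Third-order derivative.} Estimate each entry $T_{ij}(c_n)$ by the third forward difference quotient along $e_i,e_j,e_m$ with step $\eps^{1/16}$. Read each point involved with $\lceil\eps^{-1/2}\rceil$ samples, and call the result $\hat T_n$. Let $\hat Q_n$ be the Frobenius projection of $-\hat T_n$ onto $\mathcal Q$.

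\item \emph{Newton step.} Take the pattern of Lemma~\ref{lem:pattern} for $W=\hat Q_n^{-1}$. Read $c_n+x_\nu$ with $N_\nu=\lceil N|q_\nu|/|x_\nu|\rceil$ samples to obtain $\bar y_\nu$. Read $c_n$ with $\lceil N\tau^4\rceil$ samples to obtain $\bar y$. Set $D_n=\sum_\nu q_\nu(\bar y_\nu-\bar y)$.

\item \emph{Rest.} Hold the input at $\Proj_\Theta\hat\theta_n$ until the cycle ends.

\item \emph{Update.} Set
\begin{align}
c_{n+1}&=\Proj_\Theta\big(c_n+M_2^{-1}\hat Q_nD_n\big),\label{eq:center}\\
\hat\theta_{n+1}&=(1-\gamma)\hat\theta_n+\gamma(c_n+D_n).\label{eq:filter}
\end{align}
\end{enumerate}

By \eqref{eq:cost}, $\sum_\nu N_\nu=O(N\tau^3)$. Steps 1 and 2 therefore end within a deterministic window of length $\bar N=O(N\tau^4)$. This is a fraction $\tO(\eps^{2/3})$ of the cycle, so the algorithm is well defined for small $\eps$. The input always stays within distance $R$ of $\Theta$.

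\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:target}--\ref{as:settle} hold and fix $R>0$. As $\eps\to0$, uniformly over admissible plants and initial values in $\Theta$, the algorithm satisfies
\[
J_2\le(3+o(1))B=(3+o(1))\Big(1+\frac{d^2}{R^2}\Big)^{2/3}\Big(\frac{\sigma\chi\eps L}{3d}\Big)^{2/3}.
\]
\end{theorem}

\begin{IEEEproof}
Write $\vartheta_n=\theta^*_{n\Pi}$. Within cycle $n$, let $h,H,T$ refer to time $n\Pi$, and put $Q_n=-T(\vartheta_n)\in\mathcal Q$.

\emph{Measurement errors.} A sample retained at time $t$ differs from $h(\theta_t)+\sigma\eta_t$ by at most
\[
U_t=C\Big(e^{-\lambda L^2}+\zeta_t+\sup_\theta\frac{|h_t(\theta)-h(\theta)|}{(1+|\theta|)^3}\Big),\qquad
\|U_t\|_4\le C\eps(1+t-n\Pi)^{1/2}.
\]
The bound $U_t$ does not depend on the inputs. In step 1, the truncation error is $O(\eps^{1/16})$, and each reading has an error of norm $\|\cdot\|_4$ at most $C\eps^{1/4}$. Dividing the latter by $\eps^{3/16}$ gives
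\begin{equation}\label{eq:That}
\|\hat T_n-T(c_n)\|_4=O(\eps^{1/16}).
\end{equation}

In step 2, write
\begin{equation}\label{eq:D}
D_n=\hat Q_n^{-1}H(c_n)+\xi_n+\Delta_n,
\end{equation}
where $\xi_n$ collects the terms $\sigma\eta_t$. By \eqref{eq:cost}, $|q_\nu|/N_\nu\le R/N$ and $|\sum_\nu q_\nu|\le C\tau^2$. Every sample thus enters $D_n$ with a weight of norm at most $C/N$. Summing $U_t$ over the entire window and using \eqref{eq:pattern} gives
\begin{equation}\label{eq:bias}
\|\Delta_n\|_4\le C\eps^{1/3}+C\eps\bar N^{3/2}/N=O(\eps^{1/3})=o(\sqrt B).
\end{equation}
Conditionally on the whole drift and on all noise before step 2, the vector $\xi_n$ is centered and Gaussian. Its conditional mean square is at most
\begin{equation}\label{eq:noise}
\sigma^2\sum_\nu\frac{|q_\nu|^2}{N_\nu}+\frac CN\le\frac{2\sigma^2\tau\chi+C}{N}=(2+o(1))\frac B\gamma .
\end{equation}
In particular, $\|\xi_n\|_4=\tO(\eps^{7/24})$.

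\emph{Probing center.} On $\Theta$, the map $\theta\mapsto\theta+M_2^{-1}H(\theta)$ has Lipschitz constant $1-\mu/M_2$ and fixes $\vartheta_n$. By \eqref{eq:center} and \eqref{eq:D},
\[
|c_{n+1}-\vartheta_{n+1}|\le(1-\mu/M_2)|c_n-\vartheta_n|+|\xi_n|+|\Delta_n|+|\vartheta_{n+1}-\vartheta_n| .
\]
Since $\|\vartheta_{n+1}-\vartheta_n\|_4=O(\eps^{3/8})$, it follows that
\begin{equation}\label{eq:c}
\|c_n-\vartheta_n\|_4=\tO(\eps^{7/24})\qquad\text{for }n\ge CL .
\end{equation}
For these $n$, \eqref{eq:That} and the nonexpansiveness of the projection give $\|\hat Q_n-Q_n\|_4=O(\eps^{1/16})$. Expanding $H$ at $\vartheta_n$ yields $c_n+D_n=\vartheta_n+\xi_n+\Delta_n'$, where
\[
\Delta_n'=(I-\hat Q_n^{-1}Q_n)(c_n-\vartheta_n)+O(|c_n-\vartheta_n|^2)+\Delta_n .
\]
By H\"older's inequality,
\begin{equation}\label{eq:rem}
\|\Delta_n'\|_2=\tO(\eps^{17/48})+\tO(\eps^{7/12})+O(\eps^{1/3})=o(\sqrt B).
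\end{equation}

\emph{Filter.} Put $\pi_j=\gamma(1-\gamma)^{j-1}$ for $j\ge1$. For $n<0$ set $\vartheta_n=\vartheta_0$ and $\xi_n=\Delta_n'=0$. Solving \eqref{eq:filter} gives
\begin{equation}\label{eq:split}
\hat\theta_n-\vartheta_n=\Big(\sum_j\pi_j\vartheta_{n-j}-\vartheta_n\Big)+\sum_j\pi_j\xi_{n-j}+\sum_j\pi_j\Delta'_{n-j}+(1-\gamma)^n(\hat\theta_0-\vartheta_0).
\end{equation}
Given the drift, the $\xi_n$ are martingale differences. The second term is therefore orthogonal to the first. Since $\sum_j\pi_j^2=\gamma/(2-\gamma)$, its mean square is at most $(1+o(1))B$ by \eqref{eq:noise}. By \eqref{eq:rem}, the last two terms have mean square $o(B)$ for large $n$.

The squared norm of the first term equals
\[
\sum_{j\ge1}\pi_j|\vartheta_n-\vartheta_{n-j}|^2-\sum_{i,j\ge1}\pi_i\pi_{i+j}|\vartheta_{n-i}-\vartheta_{n-i-j}|^2 .
\]
Take expectations and average over $0\le n<\bar n$. Since $\vartheta_n$ is bounded, replacing $n-i$ by $n$ changes the corresponding average by $O(i/\bar n)$. Moreover, $\sum_i\pi_i\pi_{i+j}=\pi_j(1-\gamma)/(2-\gamma)$. Thus increments over $j$ cycles have the positive net weight $\pi_j/(2-\gamma)$. By \eqref{eq:vario}, the upper limit of the average is at most
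\[
\sum_{j\ge1}\frac{\pi_j\,\eps^2\Pi j}{2-\gamma}=\frac{\eps^2\Pi}{\gamma(2-\gamma)}=(1+o(1))B .
\]
Hence the long-run average of $\E|\hat\theta_n-\vartheta_n|^2$ is at most $(2+o(1))B$.

\emph{Applied input.} For every $t$ in cycle $n$,
\[
\|\Proj_\Theta\hat\theta_n-\theta_t^*\|_2\le\|\hat\theta_n-\vartheta_n\|_2+\eps\sqrt\Pi,
\]
and $\eps^2\Pi=o(B)$. Summing over the whole cycle shows that step 3 contributes at most $(2+o(1))B$ to $J_2$. Step 1 contributes $O(\eps^{-1/2}/\Pi)=o(B)$.

In step 2, the error is the current offset plus $c_n-\theta_t^*$. The squared offsets sum to
\[
\sum_\nu(N_\nu+\lceil L^2\rceil)|x_\nu|^2\le2\tau\chi N+\tO(1)=B\Pi+\tO(1).
\]
By \eqref{eq:vario} and \eqref{eq:c}, the sum of $\E|c_n-\theta_t^*|^2$ over the window is $\tO(\bar N\eps^{7/12})=\tO(1)$. By Minkowski's inequality, step 2 contributes at most $(1+o(1))B$. Adding the three contributions proves the theorem.
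\end{IEEEproof}

The three equal parts of the bound are the lag behind the drift, the filtered noise, and the cost of probing.

\section{Performance Limits of Second-Order ES}\label{sec:low}

Call $h^0$ an \emph{interior map} if it satisfies Assumptions~\ref{as:target} and~\ref{as:smooth} with a larger $\mu$ and smaller $M$ and $\chi$, and its target $\theta^0$ lies in the interior of $\Theta$. For such a map put
\[
Q=-T^0(\theta^0),\qquad W=Q^{-1}=\sum_iw_iu_iu_i^\top,\qquad \chi_0=\tr W,
\]
with orthonormal $u_i$. Constants in the lower bounds may depend on $h^0$.

\begin{theorem}\label{thm:lower}
Let $h^0$ be an interior map. For small $\eps$ there is an admissible static plant on which every controller satisfies
\[
J_2\ge(3-o(1))\Big(\frac{\sigma\chi_0\eps L}{3d}\Big)^{2/3}.
\]
As $\eps\to0$, the maps of this plant tend to $h^0$, uniformly in time and on bounded sets.
\end{theorem}

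\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:target}--\ref{as:settle}, with $\chi\le p/\mu$ and $M\ge1+p/\chi$, the minimax error is given by \eqref{eq:main}.
\end{corollary}

The condition $\chi\le p/\mu$ is no restriction, because $T\le-\mu I$ already bounds the trace by $p/\mu$.

\begin{theorem}\label{thm:kurt}
Let $h^0$ be an interior map. For small $\eps$ and every $K\in[1,1/\eps]$ there is an admissible static plant on which every controller satisfies
\[
\max\big\{J_2,\ (J_4/K)^{1/2}\big\}\ge c\,\eps^{1/2}K^{-1/4},
\]
where $c$ does not depend on $K$ or $\eps$.
\end{theorem}

Thus a bounded kurtosis $J_4/J_2^2$ forces $J_2\ge c\eps^{1/2}$. For example, let $\theta_t=\hat\theta_t+S_t$, where the dither has $|S_t|\le a$ and mean square $a^2/2$, as the usual vector of sinusoids does. Suppose the dither dominates, in the sense that the long-run fourth moment of $\hat\theta_t-\theta_t^*$ is at most $(a/2)^4$. Then $J_4^{1/4}\le3a/2$ and $J_2^{1/2}\ge a/5$, so the kurtosis is bounded.

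Conversely, suppose a controller has worst-case error $\tO(\eps^{2/3})$. Choose $K$ so that the right-hand side in Theorem~\ref{thm:kurt} is twice that bound. On the corresponding plant its kurtosis is at least $\eps^{-2/3+o(1)}$. This exponent matches the reciprocal of the duty cycle in Section~\ref{sec:alg}.

The proofs use one family of plants, defined for any order $k$. Write $x=\theta-\theta^0$. Choose a smooth field $F:\R^p\to\R^p$ and numbers $b,\eps_0>0$ and $\alpha\in(0,1)$, all depending on $\eps$. Let $(s_t)$ be the stationary Gaussian autoregression with independent innovations
\[
s_{t+1}-(1-\alpha)s_t\sim\mathcal N(0,\eps_0^2W/\chi_0).
\]
Then
\begin{equation}\label{eq:ar}
\E|s_t|^2=\frac{\eps_0^2}{\alpha(2-\alpha)},\qquad \E|s_t-s_{t'}|^2\le\frac{\eps_0^2|t-t'|}{1-\alpha/2}.
\end{equation}
Define the static plant $h_t=h^{\bar s_t}$, where
\begin{equation}\label{eq:family}
h^s(\theta)=h^0(\theta)+(Qs)^\top F(x),\qquad \bar s_t=\sum_ib\tanh(u_i^\top s_t/b)\,u_i .
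\end{equation}
The vector $\bar s_t$ lies in the cube $\mathcal S=\{s:\max_i|u_i^\top s|\le b\}$. Put $\tilde F=\partial^{k-1}F/\partial x_m^{k-1}$.

\begin{lemma}\label{lem:adm}
Suppose that $b,\alpha\to0$ as $\eps\to0$, and that
\begin{enumerate}
\item[(i)] $D\tilde F=I+O(b)$ and $D^2\tilde F=O(1)$ on the ball $\mathcal B=\{|x|\le2\sqrt p\,b\}$;
\item[(ii)] $\sup_x|F(x)|/(1+|x|)^3\to0$;
\item[(iii)] each $h^s$ with $s\in\mathcal S$ satisfies the smoothness assumption and $T^s\le-\mu I$ on $\Theta$.
\end{enumerate}
Then, for a suitable $\eps_0=(1-o(1))\eps$, the plant is admissible. Its target $x_t^*=\theta_t^*-\theta^0$ satisfies
\begin{equation}\label{eq:close}
|x_t^*|\le2\min\{|s_t|,\sqrt p\,b\},\qquad
\|x_t^*-s_t\|_2\le C\omega\|s_t\|_2+C\|s_t\|_2^3/b^2,
\end{equation}
where $\omega=b+\sup_{x\in\mathcal B}\|T^0(\theta^0+x)+Q\|\to0$.
\end{lemma}

\begin{IEEEproof}
One has $H^s(\theta^0+x)=H^0(\theta^0+x)+D\tilde F(x)^\top Qs$. Consider $x+WH^s(\theta^0+x)$ on $\mathcal B\times\mathcal S$. It vanishes at $(0,0)$. By (i), its derivative in $x$ is $O(\omega)$ and its derivative in $s$ is $I+O(\omega)$. For each $s$ it is therefore a contraction of $\mathcal B$. Its fixed point $x^*(s)$ is the target, and satisfies $x^*(0)=0$ and $Dx^*=I+O(\omega)$. At the target $T^s=-Q+O(\omega)$, so Assumption~\ref{as:target} holds because $\chi_0<\chi$.

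The map $s_t\mapsto\bar s_t$ is $1$-Lipschitz. Hence \eqref{eq:ar} gives \eqref{eq:vario} for a suitable $\eps_0=(1-o(1))\eps$. A centered Gaussian vector has $\|X\|_4\le3^{1/4}\|X\|_2$, which together with (ii) gives \eqref{eq:four}. Finally, $|\bar s_t-s_t|\le|s_t|^3/(3b^2)$, and \eqref{eq:close} follows from Gaussian moment bounds.
\end{IEEEproof}

Below, $\av{X_t}$ denotes the limit of $\bar t^{-1}\sum_{t<\bar t}\E X_t$ along a sequence of horizons. The sequence is chosen so that the finitely many limits used exist in $[0,\infty]$. With $x_t=\theta_t-\theta^0$, one has $\av{|x_t-x_t^*|^q}\le J_q$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:info}
Apply any controller to the plant \eqref{eq:family}. Let $\hat s_t$ be any measurable function of $y_0,\dots,y_{t-1}$ and the seed. Suppose that $\mathcal E=\av{|\hat s_t-s_t|^2}$ and $\Phi=\av{|F(x_t)|^2}$ are finite. Then, for every $\kappa\in(0,1)$,
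\begin{equation}\label{eq:info}
\frac1{\mathcal E}\le\frac1{\kappa(2-\kappa)}\left(\frac{(\kappa+\alpha)^2}{\eps_0^2}+\frac{\Phi}{\sigma^2\chi_0^2}\right).
\end{equation}
\end{lemma}

If $\alpha=\eps^2/v$ for some $v$ and $\eps_0=(1-o(1))\eps$, then \eqref{eq:ar} and the choice $\kappa=\alpha$ give
\begin{equation}\label{eq:info2}
\E|s_t|^2\le Cv,\qquad \frac1{\mathcal E}\le\frac Cv\Big(1+\frac{\Phi v^2}{\eps^2}\Big).
\end{equation}

For $k=2$ the field is
\begin{equation}\label{eq:F}
F(x)=\Big(x_mx-\tfrac12|x|^2e_m\Big)\frac{\sin\tau_0|x|}{\tau_0|x|}.
\end{equation}
The first factor is a special conformal field. Its derivative in $x_m$ is $x$, so it can move the inflection point in every direction. Its norm is exactly $|x|^2/2$, so no direction of probing sees it better than another. In particular,
\begin{equation}\label{eq:Fbound}
|F(x)|\le\min\Big\{\frac{|x|^2}{2},\ \frac{|x|}{2\tau_0}\Big\}.
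\end{equation}

Conditions (i)--(iii) of Lemma~\ref{lem:adm} hold for this field, with $\omega=O(b)$, whenever
\begin{equation}\label{eq:hide}
\tau_0\to\infty,\qquad be^{\tau_0d}\to0 .
\end{equation}
Indeed, the Taylor series gives $D\tilde F=I+O(\tau_0^2|x|^2)$ and $D^2\tilde F=O(\tau_0^2|x|)$ for $|x|\le1/\tau_0$. Since $\tau_0^2b\to0$, this proves (i). Condition (ii) follows from \eqref{eq:Fbound}. For (iii), replace $|x|^2$ by $z^\top z$ to extend $F$ to an entire function. The inequalities $|\mathrm{Im}\sqrt{z^\top z}|\le|\mathrm{Im}\,z|$ and $|\sin u/u|\le e^{|\mathrm{Im}\,u|}$ give $|F(z)|\le\frac32|z|^2e^{\tau_0d}$ in the tube. Hence $|h^s(z)-h^0(z)|\le o(1)(1+|z|)^3$ there. Cauchy's estimates and the interiority of $h^0$ now give (iii).

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Use \eqref{eq:F} with
\[
b=\eps^{1/3}L^2,\qquad e^{\tau_0d}=\eps^{-1/3}L^{-3},\qquad \alpha=\eps^{4/3}L^{-2}.
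\]
Then \eqref{eq:hide} holds and $\tau_0=(1-o(1))L/(3d)$. Put $B_0=(\sigma\chi_0\eps_0\tau_0)^{2/3}$. It suffices to prove $J_2\ge(3-o(1))B_0$, so assume $J_2\le3B_0$. By \eqref{eq:ar}, $\|s_t\|_2=O(\eps^{1/3}L)$, and \eqref{eq:close} gives
\begin{equation}\label{eq:close2}
\|x_t^*-s_t\|_2=O(\eps^{1/3}/L)=o(\sqrt{B_0}).
\end{equation}

Let $I_t$ be the indicator of $|x_t|>\eps^{1/4}$, and define
\[
P=\av{|x_t|^2I_t},\qquad \hat s_t=(1-I_t)x_t .
\]
If $I_t=1$, then $|x_t^*|\le2\sqrt p\,b=o(1)|x_t|$. For either value of $I_t$, therefore,
\[
|x_t-x_t^*|^2\ge(1-o(1))|x_t|^2I_t+|\hat s_t-x_t^*|^2 .
\]
Both terms on the right have average $O(B_0)$. With \eqref{eq:close2} this yields
\begin{equation}\label{eq:sum}
J_2\ge P+\mathcal E-o(B_0).
\end{equation}

By \eqref{eq:Fbound}, $4\tau_0^2\Phi\le P+\tau_0^2\eps=P+o(B_0)$. Take $\kappa=\eps_0^2/(2B_0)$, for which $\kappa\to0$ and $\alpha/\kappa\to0$. Then \eqref{eq:info} becomes
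\[
\frac1{\mathcal E}\le(1+o(1))\frac{B_0+4\tau_0^2\Phi}{4B_0^2}\le(1+o(1))\frac{B_0+P}{4B_0^2}.
\]
Substituting in \eqref{eq:sum} and using the arithmetic--geometric mean inequality gives
\[
J_2\ge(B_0+P)+\frac{4B_0^2}{B_0+P}-B_0-o(B_0)\ge(3-o(1))B_0 .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
For the upper bound, let $\eps\to0$ and then $R\to\infty$ in Theorem~\ref{thm:upper}. For the lower bound, let $\chi/2<\chi_0<\chi$ and
\[
h^0(\theta)=\theta_m-\frac{p}{2\chi_0}\,\theta_m\Big(\frac{\theta_m^2}{3}+\sum_{i\ne m}\theta_i^2\Big).
\]
This map has target $0$ and $T^0=-(p/\chi_0)I<-\mu I$. It also satisfies $|h^0(z)|\le(1+p/(2\chi_0))(1+|z|)^3$, so it is interior. Apply Theorem~\ref{thm:lower} and let $\chi_0\uparrow\chi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kurt}]
Put $v=\eps^{1/2}K^{-1/4}$. Use \eqref{eq:F} with $b=1/L$, $e^{\tau_0d}=\sqrt L$, and $\alpha=\eps^2/v\le\eps^{5/4}$. Then \eqref{eq:hide} holds. One may assume $J_2\le v$ and $J_4\le Kv^2$, since otherwise the claim is immediate. By \eqref{eq:Fbound} and \eqref{eq:close},
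\[
\Phi\le\tfrac14\av{|x_t|^4}\le2J_4+2\av{|x_t^*|^4}\le CKv^2 .
\]
Since $Kv^4=\eps^2$, \eqref{eq:info2} with $\hat s_t=x_t$ gives $\mathcal E\ge cv$. By \eqref{eq:close}, $\|x_t^*-s_t\|_2=o(\sqrt v)$ uniformly in $K$. Hence $J_2\ge cv/2$.
\end{IEEEproof}

\section{Higher-Order ES for Maps of Finite Smoothness}\label{sec:high}

Now let $k\ge2$ and $r\ge k+1$ be integers. Replace Assumption~\ref{as:smooth} by the requirement that $h\in\mathcal C^r$, with all partial derivatives of order at most $r$ bounded by $M$ within distance $1$ of $\Theta$. Admissible plants, interior maps, $M_2$, and $J^*$ are defined accordingly.

\begin{theorem}\label{thm:Cr}
If this class contains an interior map, then for small $\eps$,
\[
c\,\eps^{\frac{2(r-k)}{3r-2k-1}}\le J^*(\eps)\le C\,\eps^{\frac{2(r-k)}{3r-2k-1}} .
\]
\end{theorem}

\begin{IEEEproof}
Put $a=\eps^{1/(3r-2k-1)}$ and $\rho=a^{r-k}$. The claimed order is $\rho^2$, and
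\begin{equation}\label{eq:scales}
\eps=\rho^3a^{k-1},\qquad \rho\le a,\qquad \eps\le a^{r+1}.
\end{equation}

\emph{Upper bound.} Choose finitely many points $x_\nu$ in the unit ball whose values determine every polynomial of degree less than $r$. There are then vectors $q_\nu$ such that $\sum_\nu q_\nu f(x_\nu)=\nabla\partial_m^{k-1}f(0)$ for all such polynomials $f$. By Taylor's theorem,
\[
a^{-k}\sum_\nu q_\nu h(\theta+ax_\nu)=H(\theta)+O(\rho),\qquad\theta\in\Theta .
\]
A \emph{pass} reads each point $c_n+ax_\nu$ with $\lceil L^2\rceil$ samples and forms this sum from the readings. In cycle $n$, make $\lceil a^{-2r}/L^2\rceil$ passes and average their results to obtain $\hat H_n$. Then rest at $c_n$ for $\Pi=\lceil\rho^2/\eps^2\rceil$ steps, and set $c_{n+1}=\Proj_\Theta(c_n+M_2^{-1}\hat H_n)$. By \eqref{eq:scales}, the passes take $O(a^{-2r})=O(\Pi\rho^2/a^2)$ steps. The cycle thus has length $O(\Pi)$, and $\|\theta_t^*-\vartheta_n\|_4=O(\rho)$ throughout it, where $\vartheta_n$ is the target at its start.

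Apart from noise, a pass that starts at time $t$ returns $H_t(c_n)$ with an error whose norm $\|\cdot\|_4$ is $O(\rho+a^{-k}\eps L)=O(\rho)$. The noise in $\hat H_n$ has norm $O(a^{-k}a^r)=O(\rho)$. The contraction property at time $t$ gives
\[
|c_n+M_2^{-1}H_t(c_n)-\vartheta_n|\le(1-\mu/M_2)|c_n-\vartheta_n|+2|\theta_t^*-\vartheta_n| .
\]
Averaging over the passes shows that
\[
\|c_{n+1}-\vartheta_{n+1}\|_4\le(1-\mu/M_2)\|c_n-\vartheta_n\|_4+C\rho .
\]
Hence $\limsup_n\|c_n-\vartheta_n\|_4=O(\rho)$. Offsets of size at most $a$ are applied during a fraction $O(\rho^2/a^2)$ of the time, so $J_2=O(\rho^2)$.

\emph{Lower bound.} Let $\psi$ be smooth with values in $[0,1]$, supported in the unit ball, and equal to $1$ for $|x|\le1/2$. In \eqref{eq:family} take
\[
F_i(x)=\frac{x_ix_m^{k-1}}{(k-1)!}\,\psi(x/a)\quad(i\ne m),\qquad F_m(x)=\frac{x_m^k}{k!}\,\psi(x/a).
\]
Put $b=\delta_1\rho$, $v=\delta_2b^2$, and $\alpha=\eps^2/v$, with constants $\delta_1,\delta_2\in(0,1)$. Then $\tilde F(x)=x$ for $|x|\le a/2$, and $|F(x)|\le a^{k-1}|x|$ everywhere. The derivatives of $h^s-h^0$ of order at most $r$ are bounded by $Cba^{k-r}=C\delta_1$. Lemma~\ref{lem:adm} therefore applies when $\delta_1$ is small.

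Suppose $J_2\le v$. Then $\Phi\le Ca^{2k-2}v$ by \eqref{eq:close}, so $\Phi v^2\le Ca^{2k-2}\rho^6=C\eps^2$. With $\hat s_t=x_t$, \eqref{eq:info2} gives $\mathcal E\ge cv$, where $c$ does not depend on $\delta_2$. By \eqref{eq:close}, $\|x_t^*-s_t\|_2\le(o(1)+C\delta_2)\sqrt v$. For small $\delta_2$ this gives $J_2\ge cv/4$, which is of order $\rho^2$.
\end{IEEEproof}

For inflection points, the exponents for $r=3,4,5,\dots$ are $1/2,4/7,3/5,\dots$, increasing to $2/3$. Bursts therefore beat the order $\eps^{1/2}$ as soon as the map has four bounded derivatives. For $k=2$ and $r=3$, the controller above has $a=\rho=\eps^{1/4}$ and $J_4=O(\eps)$. Hence the order in Theorem~\ref{thm:kurt} is sharp for fixed $K$.

\section{Illustrative Example}\label{sec:ex}

The two-input cubic map simulated in \cite{GO} has $m=1$ and
\[
T(\theta^*)=-\begin{bmatrix}2&1\\1&4\end{bmatrix},\qquad W=\frac17\begin{bmatrix}4&-1\\-1&2\end{bmatrix},\qquad \tr W=\frac67 .
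\]
Consider analytic maps drifting near this one, with $\mu<3-\sqrt2$ and with $M$ and $\Theta$ large enough that it is interior. As $\chi\downarrow6/7$ and $R\to\infty$, the leading terms of Theorems~\ref{thm:upper} and~\ref{thm:lower} agree and equal
\[
3(2/7)^{2/3}(\sigma\eps L/d)^{2/3}\approx1.30\,(\sigma\eps L/d)^{2/3}.
\]

The eigenvalues of $W$ are $(3\pm\sqrt2)/7$, with eigenvectors at $-22.5^\circ$ and $67.5^\circ$ from the $\theta_1$-axis. Lemma~\ref{lem:pattern} places the pulses on four lines, at $-11.25^\circ$, $78.75^\circ$, $33.75^\circ$, and $123.75^\circ$. These receive about $71\%$, $3\%$, $18\%$, and $8\%$ of the probing power. Along each line the amplitudes are in the ratio $1:3:5:\cdots$. Apart from the Gaussian factor in \eqref{eq:tau}, the dwell times are in the ratio $1:3^{-4}:5^{-4}:\cdots$. Since the points are visited one at a time, no conditions on probing frequencies arise.

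\section{Conclusions}\label{sec:con}

For sampled plants that settle exponentially and have slowly drifting analytic maps, the minimax mean-square error of second-order ES in Gaussian noise is given by \eqref{eq:main}. A Newton-based scheme with a common gain in all directions approaches it from any initial value in the region of strong concavity. The scheme rests almost all the time, and every controller of comparable accuracy must produce an error of diverging kurtosis on some plant. For maps of finite smoothness, burst probing attains the optimal order for ES of every order $2\le k<r$.

The results are asymptotic. The remainders decay slowly, the tuning uses the constants of the class, and no performance is claimed at a particular drift rate. The benefit of bursts also depends on the mean-square criterion, since Theorem~\ref{thm:kurt} shows that the worst-case fourth moment cannot fall below order $\eps$. Exact constants for $k\ge3$ and adaptation to an unknown drift rate remain open.

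\appendices
\section{Information Inequality under Feedback}

This appendix proves Lemma~\ref{lem:info}. Fix $t$ and put $\varphi_j=(1-\kappa)^{t-j}$ for $0\le j\le t$. Given the seed, the joint density of $s_0,\dots,s_t$ and $y_0,\dots,y_{t-1}$ is proportional to the Gaussian density of $(s_0,\dots,s_t)$ multiplied by
\begin{equation}\label{eq:lik}
\prod_{j<t}\exp\Big(-\frac{\big(y_j-h^0(\theta_j)-(Q\bar s_j)^\top F(x_j)\big)^2}{2\sigma^2}\Big).
\end{equation}
The inputs in \eqref{eq:lik} are functions of the outputs and the seed only.

Shift every $s_j$ in the direction $\varphi_ju_i$, with the outputs held fixed, and let $-S_i$ be the derivative of the log-density along this shift. For fixed outputs, \eqref{eq:lik} is bounded and has bounded derivatives in the $s_j$. Integration by parts in these variables gives
\begin{equation}\label{eq:ibp}
\E\big[u_i^\top(s_t-\hat s_t)\,S_i\big]=\varphi_t=1 .
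\end{equation}
Fubini's theorem applies because both factors are square integrable, by the finiteness of $\mathcal E$ and $\Phi$ and the computation below.

The score $S_i$ has two parts. The first comes from the Gaussian density and depends only on the $s_j$. It has mean zero and variance
\[
\frac{\chi_0}{\eps_0^2w_i}\Big(\alpha(2-\alpha)\varphi_0^2+\sum_{j=1}^t\big(\varphi_j-(1-\alpha)\varphi_{j-1}\big)^2\Big)
\le\frac{\chi_0}{\eps_0^2w_i}\Big((1-\kappa)^{2t}+\frac{(\kappa+\alpha)^2}{\kappa(2-\kappa)}\Big).
\]
The second comes from \eqref{eq:lik} and equals
\[
-\frac1{\sigma w_i}\sum_{j<t}\varphi_j\,\eta_j\,\frac{u_i^\top F(x_j)}{\cosh^2(u_i^\top s_j/b)} .
\]
Each $\eta_j$ is independent of the drift, the seed, and the earlier noise. These summands are therefore orthogonal to one another and to the first part. Consequently,
\[
\sum_iw_i^2\,\E S_i^2\le V_t:=\frac{\chi_0^2}{\eps_0^2}\Big((1-\kappa)^{2t}+\frac{(\kappa+\alpha)^2}{\kappa(2-\kappa)}\Big)+\frac1{\sigma^2}\sum_{j<t}(1-\kappa)^{2(t-j)}\,\E|F(x_j)|^2 .
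\]

Multiply \eqref{eq:ibp} by $w_i$ and sum over $i$. The Cauchy--Schwarz inequality gives $\chi_0\le\|s_t-\hat s_t\|_2V_t^{1/2}$. Averaging over $t$ and applying it again gives
\[
\chi_0^2\le\frac{\mathcal E}{\kappa(2-\kappa)}\Big(\frac{\chi_0^2(\kappa+\alpha)^2}{\eps_0^2}+\frac{\Phi}{\sigma^2}\Big),
\]
which is \eqref{eq:info}.

\begin{thebibliography}{99}

\bibitem{ALT} A. Akhavan, S. Louati, and A. B. Tsybakov, ``Gradient-free stochastic optimization of derivatives under strong convexity,'' arXiv:2607.07249, 2026.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{BZ} B. Z. Bobrovsky and M. Zakai, ``A lower bound on the estimation error for Markov processes,'' \emph{IEEE Trans. Autom. Control}, vol. 20, 1975.

\bibitem{Bur} D. L. Burkholder, ``On a class of stochastic approximation processes,'' \emph{Ann. Math. Statist.}, vol. 27, 1956.

\bibitem{Dup} V. Dupa\v{c}, ``A dynamic stochastic approximation method,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.

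\bibitem{Elf} G. Elfving, ``Optimum allocation in linear regression theory,'' \emph{Ann. Math. Statist.}, vol. 23, 1952.

\bibitem{GKN} A. Ghaffari, M. Krsti\'c, and D. Ne\v{s}i\'c, ``Multivariable Newton-based extremum seeking,'' \emph{Automatica}, vol. 48, 2012.

\bibitem{GO} A. Ghaffari and T. R. Oliveira, ``Second-order Newton-based extremum seeking for multivariable static maps,'' arXiv:2404.01103, 2024.

\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol. 1, 1995.

\bibitem{GLT} Y. K. Golubev, B. Y. Levit, and A. B. Tsybakov, ``Asymptotically efficient estimation of analytic functions in Gaussian noise,'' \emph{Bernoulli}, vol. 2, 1996.

\bibitem{JMWN} D. James-Kavanaugh, P. McNamee, Q. Wang, and Z. Nili Ahmadabadi, ``Servos for local map exploration onboard nonholonomic vehicles for extremum seeking,'' arXiv:2509.16365, 2025.

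\bibitem{KW} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol. 36, 2000.

\bibitem{LW} T. L. Lai and C. Z. Wei, ``Asymptotically efficient self-tuning regulators,'' \emph{SIAM J. Control Optim.}, vol. 25, 1987.

\bibitem{MK} G. Mills and M. Krstic, ``Maximizing map sensitivity and higher derivatives via extremum seeking,'' \emph{IEEE Trans. Autom. Control}, vol. 63, 2018.

\bibitem{NTMM} D. Ne\v{s}i\'c, Y. Tan, W. H. Moase, and C. Manzie, ``A unifying approach to extremum seeking: Adaptive schemes based on estimation of derivatives,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.

\bibitem{PTPK} T. Paquier, A. B. Tsybakov, F. Portier, and M. M. Kalan, ``Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives,'' arXiv:2609.18678, 2026.

\bibitem{PT} B. T. Polyak and A. B. Tsybakov, ``Optimal order of accuracy of search algorithms in stochastic optimization,'' \emph{Probl. Inf. Transm.}, vol. 26, 1990.

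\bibitem{Sch} A. Scheinker, ``100 years of extremum seeking: A survey,'' \emph{Automatica}, vol. 161, 2024.

\bibitem{SS} G. Schmeisser and F. Stenger, ``Sinc approximation with a Gaussian multiplier,'' \emph{Sampl. Theory Signal Image Process.}, vol. 6, 2007.

\bibitem{Vin} K. Vinther, H. Rasmussen, R. Izadi-Zamanabadi, and J. Stoustrup, ``Single temperature sensor superheat control using a novel maximum slope-seeking method,'' \emph{Int. J. Refrigeration}, vol. 36, 2013.

\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krstic, ``Exponential and prescribed-time extremum seeking with unbiased convergence,'' arXiv:2401.00300, 2024.

\end{thebibliography}

\end{document}
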